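# The price of an unknown mean warp in nonlinear mixed effects models with B-splines

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional mixed effects model of Claeskens, Devijver and Gijbels (2021), the mean curve and the log-derivative of the warp are splines, and the mean warp is a free parameter. We determine what this freedom costs. For splines of degree at least two, we find all nowhere flat curves that split into amplitude and phase in more than one way. Exponential curves always do.

Let $n$ curves be observed at $T$ equispaced points with noise variance $\sigma^2\le T$, and put $s=\sigma/\sqrt T$. Let the Gaussian random effects have standard deviation of order $\tau\le1$ in every direction. Over compact sets of nowhere flat means that include a neighbourhood of the unwarped straight line, the minimax rate in probability for the mean and the mean warp is
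$$\min\{1,\ n^{-1/2}(\tau+s/\tau+s^2/\tau^2)\}.$$
The lower bound holds for all knots. The upper bound needs known $\sigma$ and $\tau$, large enough $n$ and $T$, and a condition on the bases that the choices in that paper satisfy. With sufficiently many knots and random effects of size $\tau$ in suitable uniform norms, the last two terms are unavoidable near every smooth nonconstant mean. With phase variation of rank one and no amplitude variation, at least of order $s^6/\tau^8$ curves can be necessary.

**Keywords:** B-splines; Identifiability; Minimax lower bound; Phase and amplitude variation; Random effects.

## 1 Introduction

Registration describes a sample of curves by a common pattern that is run through on individual time scales. The description is ambiguous, because a time change shared by all individuals can be moved into the pattern. Usually the average warp is therefore prescribed, or tied to landmarks. Claeskens et al. (2021) do neither. They expand the pattern and the log-derivative of the warp in fixed B-spline bases, add Gaussian random effects to both, and estimate the mean warp. Two questions arise: (i) what in the data separates the pattern from the mean warp? (ii) how accurately can any method carry out this separation?

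The warping functions in question are taken from Ramsay and Silverman (2005), and a related model based on landmarks is studied in Gervini and Carter (2014). Claeskens et al. (2021) deduce identifiability from that of each part of their model given the other. Their consistency theorem requires a growing grid, vanishing noise and a contraction condition, and they give no lower bounds. Chakraborty and Panaretos (2021) prove identifiability for amplitude variation of rank one when the average warp is the identity, and give counterexamples of higher rank, some of them with splines. Minimax rates for shifted curves are obtained in Bigot and Gadat (2010) and Bigot and Gendre (2013). There the law of the shifts is known, or the pattern is estimated only up to a shift. We know of no earlier answer to (ii).

In this paper we answer both questions, in the setting stated in the abstract. The spline structure separates pattern and warp except along an explicit family of curves, which includes exponential growth and decay. Near that family the separation has to come from the variation between curves. Consequently, a very homogeneous sample is harder to register than a moderately variable one. We prove matching lower and upper bounds that quantify this. They show that the consistency result of Claeskens et al. (2021) can be improved in one direction only. Vanishing noise and a growing grid are unnecessary for a suitable estimator, but no estimator is consistent uniformly in the size of the random effects.

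Several ideas are borrowed. The comparison of Gaussian mixtures through their moments is taken from Bandeira et al. (2020) and Wu and Yang (2020); see also Balanov et al. (2026). Proving inverse inequalities by compactness is familiar from finite mixtures (Heinrich and Kahn, 2018). Our algebraic lemma uses the differential field method explained in Rosenlicht (1972), and entire solutions of $P(f)=Q(g)$ are described in general by Pakovich (2010). The cost of estimating a transformation when dispersion is small was pointed out for the Box–Cox model by Bickel and Doksum (1981). Other minimax problems near nonidentification are treated in Yang and Wu (2026).

Section 2 introduces the model and classifies the ambiguous curves. Section 3 contains the lower bounds and the estimation procedure, and Section 4 discusses what remains open. The proofs are in the Appendices.

## 2 The model and its identifiability

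### 2.1 Spline amplitudes and spline warps

Fix degrees $p,q\ge2$. Let $\mathcal S$ be the space of splines of degree $p$ on $[0,1]$ with simple interior knots $\kappa_1<\dots<\kappa_K$. Let $\mathcal H$ be the space of splines of degree $q$ with integral zero and with their own simple interior knots. Put
$$v_h(t)=\int_0^te^{h}\Big/\int_0^1e^{h}.$$
Adding a constant to $h$ does not change $v_h$, so we identify log-derivatives that differ by a constant. We write $\ell(t)=t-1/2$.

For $i\le n$ and $j\le T$ we observe
$$Y_{ij}=(\mu+U_i)\{v_{h+W_i}(j/T)\}+\varepsilon_{ij}.\tag{1}$$
The pairs $(U_i,W_i)\in\mathcal S\times\mathcal H$ are i.i.d., and the errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of them. This is model (2) of Claeskens et al. (2021), where $v_{h+W_i}$ is written $w^{-1}(\cdot;\boldsymbol\theta_i)$. The mean warp $h\in\mathcal H$ corresponds to their $\boldsymbol\theta_0$.

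We identify $\mathcal S\times\mathcal H$ with $\mathbb R^d$, using B-splines for $\mathcal S$ and any basis for $\mathcal H$. Write $x=(\mu,h)$ and $\Phi(x)=\mu\circ v_h$. The symbol $|\cdot|$ is a Euclidean norm, and $\|\cdot\|$ is the $L^2[0,1]$ norm or an operator norm. A function is *nowhere flat* if it is constant on no interval.

### 2.2 Curves with two representations

**Example 1.** Let $\mu_a(y)=y+\tanh(a/2)(y^2-y)$. Since $v_{a\ell}(t)=(e^{at}-1)/(e^a-1)$, factoring $e^{2at}-1$ gives
$$v_{2a\ell}=\mu_a\circ v_{a\ell}.\tag{2}$$
Thus $(\mathrm{id},2a\ell)$ and $(\mu_a,a\ell)$ produce the same curve. Both pairs belong to $\mathcal S\times\mathcal H$, whatever the knots are.

In this example the curve and either component determine the other component, yet the pair is not determined. Identifiability of the two parts therefore does not imply joint identifiability. The next theorem lists all such cases.

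**Theorem 1.** *Let $F=\Phi(\mu,h)$ with $\mu$ nowhere flat. Then $F$ has a second representation in $\mathcal S\times\mathcal H$ if and only if $F(t)=P(e^{ct})$ for a real $c\ne0$ and a polynomial $P$ of degree at most $p/2$. In that case, in every representation, $\mu$ is a polynomial and $h$ is a nonzero multiple of $\ell$.*

For quadratic and cubic amplitudes the ambiguous curves are exactly the nonconstant curves $A+Be^{ct}$. The ambiguity is exact when random effects are absent. We now study how much of it remains when they are present.

## 3 Minimax bounds and estimation procedure

Throughout, $s=\sigma/\sqrt T$ and $\tau$ lie in $(0,1]$. Define
$$\beta=\frac s\tau+\frac{s^2}{\tau^2},\qquad r_n=\frac{\tau+\beta}{\sqrt n}.$$

**Assumption A.** *$(U_i,W_i)=\tau SZ_i$, with $Z_i$ standard normal in $\mathbb R^d$. The matrix $S$ is symmetric with eigenvalues in $[1/L,L]$. It has one block for $\mathcal S$ and one for $\mathcal H$, and the first block is diagonal.*

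The zero pattern is that of Claeskens et al. (2021).

**Assumption B.** *$x$ belongs to a compact set $\mathcal K$ of pairs $(\mu,h)$ with $\mu$ nowhere flat.*

We write $\Theta$ for the compact set of all such $\vartheta=(x,S)$. Unless stated otherwise, constants depend only on the spline spaces, $L$ and $\mathcal K$.

### 3.1 The lower bound

**Theorem 2.** *Suppose that Assumptions A and B hold and that $\mathcal K$ contains a neighbourhood of $(\mathrm{id},0)$. There is $c>0$ such that, for all $n,T,s,\tau,S$ and every estimator $\hat\mu$,*
$$\sup_{x\in\mathcal K}\mathbb P\big(\|\hat\mu-\mu\|\ge c\min(1,r_n)\big)\ge1/4 .$$
*The estimator may use $S$, $\tau$ and $\sigma$. The same bound holds for $h$.*

### 3.2 An estimator attaining the bound

**Assumption C.** *$p\le q$ and $K\ge2p-2$.*

Claeskens et al. (2021) use $p=2$ and $q=3$, with $K=7$ in their simulations and $K=3$ in their data analysis. Both choices satisfy Assumption C.

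Divide $(0,1]$ into $M\le T$ equal bins. Let $Q$ map a function, or a data vector, to the step function whose value on each bin is the average over the design points in that bin. Let $N$ be the covariance operator of the binned noise. Its trace is at most $2Ms^2$.

Write $J_x=D\Phi(x)$ and $A_x=QJ_x$. With $X=x+\tau SZ$, put
$$m_\vartheta=\mathbb E\,Q\Phi(X),\qquad V_\vartheta=\tau^{-2}\operatorname{Cov}\{Q\Phi(X)\},\qquad \Gamma_\vartheta=A_xS^2A_x^*.$$
Let $\hat m$ be the sample mean of the $QY_i$. Let $\hat V$ be their unbiased sample covariance minus $N$, divided by $\tau^2$.

The procedure has two cases, separated by a constant $\tau_0$. For $\tau\le\tau_0$, take a measurable minimizer $\hat\vartheta=(\hat x,\hat S)$ over $\Theta$ of
$$\Lambda(\vartheta)=\tau^{-1}\|\hat m-m_\vartheta\|+\|\Omega_\vartheta^{-1/2}(\hat V-V_\vartheta)\|,\qquad \Omega_\vartheta=\Gamma_\vartheta+\eta^2I,\quad \eta=\tau+s/\tau .$$
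The weight emphasizes directions in which the curves should barely vary.

For $\tau>\tau_0$, fix a dense sequence $(\lambda_j)$ in $L^2[0,1]$ and put
$$\psi_j(\vartheta)=\mathbb E\,e^{\mathrm i\langle\lambda_j,Q\Phi(X)\rangle},\qquad \hat\psi_j=e^{\langle\lambda_j,N\lambda_j\rangle/2}\,\frac1n\sum_ie^{\mathrm i\langle\lambda_j,QY_i\rangle}.$$
Then minimize $\max_{j\le M}|\hat\psi_j-\psi_j(\vartheta)|$ over $\Theta$.

**Theorem 3.** *Under Assumptions A, B and C there are constants $M,\tau_0,C$ such that, for all $T\ge M$, $n\ge2$, $s,\tau\in(0,1]$ and $y\ge1$,*
$$\sup_{\vartheta\in\Theta}\mathbb P\big(|\hat x-x|>y\,r_n\big)\le C(y^{-2}+n^{-1}).$$
*If no pair in $\mathcal K$ has both $\mu$ polynomial and $h$ affine, then $r_n$ can be replaced by $(\tau+s)/\sqrt n$.*

When both theorems apply, $\min(1,r_n)$ is the minimax rate in probability. It has three regimes.

| Size of the random effects | Order of $r_n$ |
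|---|---|
| $\tau\le s$ | $s^2/(\tau^2\sqrt n)$ |
| $s\le\tau\le\sqrt s$ | $s/(\tau\sqrt n)$ |
| $\sqrt s\le\tau\le1$ | $\tau/\sqrt n$ |

As $n\to\infty$ with $T\ge M$, uniformly consistent estimation is possible if and only if $\sqrt n\,T\tau^2/\sigma^2\to\infty$. The most favourable dispersion is $\tau\asymp\sqrt s$. Even there the error is of order $\sigma^{1/2}n^{-1/2}T^{-1/4}$, whereas the noise in an average of all observations is of order $\sigma(nT)^{-1/2}$.

### 3.3 A large number of knots

For fixed knots, the last part of Theorem 3 confines the difficulty to special curves. In practice knots are added until the approximation error is negligible. The next result shows that the difficulty then reaches every smooth mean.

**Assumption D.** *$U_i$ and $W_i$ are independent and centred. The variable $R=1+\tau^{-1}(\|U_i\|_\infty+\|U_i'\|_\infty+\|W_i\|_\infty)$ satisfies $\mathbb ER^k\le(L\sqrt k)^k$ for all integers $k\ge1$.*

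For fixed bases this follows from Assumption A, after enlarging $L$. For growing $K$ it restricts the roughness of the amplitude effects.

**Theorem 4.** *Let $\mu_0\in C^{p+1}[0,1]$ be nonconstant, let the $\kappa_j$ be equispaced, and let the random effects have a known law satisfying Assumption D. There are $c,C>0$, depending only on $\mu_0,p,L$, with the following property. For $K\ge C$, put*
$$a=c\min\{1,\ \beta/\sqrt n,\ K^ps/\sqrt n\}.$$
*There are two pairs $(\mu,h)\in\mathcal S\times\mathcal H$ with $\|\mu-\mu_0\|_\infty+\|h\|_\infty\le C(a+K^{-p-1})$ such that every estimator of $\mu$, or of $h$, errs by at least $ca$ with probability at least $1/4$ at one of them. If $K^{-p-1}\le cs/\sqrt n$, the third term in the minimum can be omitted.*

The last condition says that the usual bound on the spline approximation error is below the noise level $s/\sqrt n$.

### 3.4 Phase variation of rank one

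The eigenvalue bound in Assumption A cannot be replaced by a bound on the total variance.

**Theorem 5.** *There are two versions of model (1), with means $\mathrm{id}$ and $\mu_1$ from Example 1 and uniformly bounded mean warps, with the following properties. In each, $U_i=0$ and $W_i=\tau Z_ib$, where $Z_i\sim\mathcal N(0,1)$ and $b$ is a fixed quadratic that depends on the version. For an absolute constant $c>0$, every test between them has an error probability of at least $1/4$ whenever*
$$n\le c\,(s^2/\tau^4+s^6/\tau^8).$$

For example, let $\tau=s$. In the setting of Theorem 3, a bounded number of curves gives any fixed accuracy. In Theorem 5, at least of order $T/\sigma^2$ curves are needed.

## 4 Conclusion and further discussion

Leaving the mean warp free has a definite price, and under Assumptions A–C we have determined its order for the parameter sets of Theorem 2. The price is highest when the curves resemble each other most.

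The upper bound has limitations. It assumes that $\sigma$ and $\tau$ are known, and that all random effects are of comparable size. Its constants come from compactness arguments, and we do not study how to compute the estimator. Theorems 4 and 5 are lower bounds only, and we do not know whether they are sharp.

## A Proof of results in Section 2

### A.1 An algebraic lemma

**Lemma 1.** *Let $h,\tilde h,b$ be polynomials. Let $v,\tilde v,\omega$ be entire functions with $v'=e^h$, $\tilde v'=e^{\tilde h}$ and $\omega'=be^h$.*

*(i) If $P(v)=\tilde P(\tilde v)$ for nonconstant polynomials $P,\tilde P$, then $\tilde h-h$ is constant, or $h$ and $\tilde h$ are both affine.*

*(ii) If $P_1(v)+P_2(v)\omega=0$ for polynomials $P_1$ and $P_2\ne0$, then $b$ or $h$ is constant.*

*Proof.* Let $\mathcal A$ be the field of meromorphic functions on $\mathbb C$ that are algebraic over $\mathbb C(v)$. The derivation $\partial=e^{-h}\,d/dt$ satisfies $\partial v=1$. Differentiating minimal polynomials shows that $\partial\mathcal A\subset\mathcal A$.

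We use the following observation. If $\mathcal A$ contains a nonconstant rational function of $t$, then $t\in\mathcal A$. The entire function $v$ is then algebraic over $\mathbb C(t)$, so it is a polynomial, and $h$ is constant.

For (ii), $\omega\in\mathcal A$ gives $b=\partial\omega\in\mathcal A$, and the observation applies.

For (i), suppose that $g=(\tilde h-h)'\ne0$. Since $\tilde v\in\mathcal A$, we have $\partial\tilde v=e^{\tilde h-h}\in\mathcal A$. Taking logarithmic derivatives twice with respect to $\partial$ shows that $ge^{-h}$ and $(g'/g-h')e^{-h}$ belong to $\mathcal A$. So does their ratio $\phi=(g'/g-h')/g$, which is rational in $t$.

If $\phi$ were nonconstant, $h$ would be constant. Then $\tilde v$ would be algebraic over $\mathbb C(t)$, and $\tilde h$ would be constant too, contradicting $g\ne0$. Hence $\phi$ is constant, and $g'/g=h'+\phi g$ is a polynomial. This forces $g$ to be constant. Then $h'=-\phi g$ and $\tilde h'=h'+g$ are constant. □

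### A.2 Proof of Theorem 1

A function $P(e^{ct})$ with $\deg P\le p/2$ is a polynomial of degree at most $p$ in each of $v_{c\ell}$ and $v_{c\ell/2}$. It therefore has two representations.

Conversely, let $F=\mu\circ v=\tilde\mu\circ\tilde v$ be distinct representations, with $v=v_h$ and $\tilde v=v_{\tilde h}$. Then $h\ne\tilde h$, and $\tilde\mu$ is also nowhere flat. Each knot interval of $\mathcal H$ contains a subinterval on which $\mu$ and $\tilde\mu$ act as nonconstant polynomials. By analytic continuation and Lemma 1(i), $(\tilde h-h)'$ is constant on each knot interval. It is continuous because $q\ge2$, so it is a nonzero constant. Hence $h$ and $\tilde h$ are affine on every knot interval. By continuity of their derivatives, $h=a\ell$ and $\tilde h=\tilde a\ell$ with $a\ne\tilde a$.

Suppose that $\mu^{(p)}$ jumps at $v(t_0)$. The analytic continuations of $F$ from the two sides of $t_0$ then differ by $c_1\{v-v(t_0)\}^p$ with $c_1\ne0$. By the second representation, this difference is also a multiple of $\{\tilde v-\tilde v(t_0)\}^p$. Then $v'$ and $\tilde v'$ are proportional, contradicting $a\ne\tilde a$. Thus $\mu$ is a polynomial, and so is $\tilde\mu$ by symmetry.

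Distinct exponentials are linearly independent over the polynomials, so neither $a$ nor $\tilde a$ is zero. The nonzero exponents occurring in $F$ lie in $\{a,\dots,pa\}\cap\{\tilde a,\dots,p\tilde a\}$. They are therefore multiples of $c=ja=\tilde j\tilde a$, where $j\ne\tilde j$ are coprime positive integers. Since $\max(j,\tilde j)\ge2$, we obtain $F(t)=P(e^{ct})$ with $\deg P\le p/2$. □

## B Proof of results in Section 3

The derivative $D^kv_h(t)[b_1,\dots,b_k]$ is the joint cumulant of $1_{[0,t]},b_1,\dots,b_k$ under the density $v_h'$. Hence, uniformly in $h$ and $t$,
$$|D^kv_h(t)[b_1,\dots,b_k]|\le C_k\prod_j\|b_j\|_\infty.\tag{3}$$

In the lower bounds we divide each data vector by $\sqrt T$. The noise then has covariance $s^2I$, and the Euclidean norm of a sampled function is at most its supremum norm.

Let $H$ be the Hellinger distance between two laws of one curve, with $H^2$ the integrated squared difference of the root densities. If $nH^2\le1/4$, the laws of the samples are within $1/2$ in total variation. Every test then has an error probability of at least $1/4$. Likewise, at one of the two parameters, every estimator errs by at least half their separation with probability at least $1/4$.

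### B.1 Proof of Theorem 2

**Lemma 2.** *Suppose that Assumption D holds. Let $f,\tilde f\in C^3[0,1]$, $h,\tilde h\in\mathcal H$ and $0<a\le1$ satisfy*
$$f\circ v_h=\tilde f\circ v_{\tilde h},\qquad\|f\|_{C^3}\le L,\qquad \|f-\tilde f\|_{C^2}+\|h-\tilde h\|_\infty\le La.$$
*Let $\mu=f+e$ and $\tilde\mu=\tilde f+\tilde e$, where $\|e'\|_\infty\le L$ and $\|\tilde e\circ v_{\tilde h+b}-e\circ v_{h+b}\|_\infty\le\zeta$ for all $b\in\mathcal H$. Then the laws at $(\mu,h)$ and $(\tilde\mu,\tilde h)$ satisfy $H\le C(a/\beta+\zeta/s)$, with $C$ depending only on $L$.*

*Proof.* Use the same random effects under both parameters. Put
$$G=(\mu+U)\circ v_{h+W},\qquad \Psi(b)=\tilde f\circ v_{\tilde h+b}-f\circ v_{h+b},$$
$$\Delta=\Psi(W)+U\circ v_{\tilde h+W}-U\circ v_{h+W}.$$
The second signal differs from $G+\Delta$ by at most $\zeta$. By Lemma 6(i), replacing it by $G+\Delta$ costs at most $\zeta/s$ in Hellinger distance.

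We have $\Psi(0)=0$, and by (3) the first two derivatives of $\Psi$ are bounded by $Ca$. Since $U$ and $W$ are centred and independent,
$$\|\Delta\|_\infty\le Ca\tau R,\qquad\|\mathbb E\Delta\|_\infty\le Ca\tau^2,\qquad\|G-\mathbb EG\|_\infty\le C\tau R.$$
Lemma 6(i) bounds the remaining distance by $Ca\tau/s$. For $s\ge C\tau$, subtract $\mathbb EG$ from both signals and apply Lemma 6(ii) with $j=1$. This bounds the squared distance by
$$Ca^2(\tau^4/s^2+\tau^4/s^4)\le2Ca^2\tau^4/s^4.$$
Together the two bounds give $Ca/\beta$. □

Apply Lemma 2 to the pairs in (2), with $e=\tilde e=0$ and $a=c\min(1,\beta/\sqrt n)$. For small $c$, both pairs lie in $\mathcal K$ and $nH^2\le1/4$. Their means and their mean warps are each separated by order $a$.

Next compare $(\mathrm{id},0)$ with $(\mathrm{id},0)+c\tau n^{-1/2}(1,\ell)$. The Kullback–Leibler divergence between the laws of the latent vector $X$ is at most $Cc^2/n$. The same bound holds for one observed curve, so $nH^2\le1/4$ for small $c$. The larger of the two separations is at least of order $\min(1,r_n)$. □

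### B.2 Proof of Theorem 3

Write $v=v_h$ and $\omega_b=Dv_h[b]$. Then $\omega_b'=(b-\int bv')v'$ and $\omega_b(0)=\omega_b(1)=0$. We have
$$J_x(u,b)=u(v)+\mu'(v)\omega_b,$$
$$D^2\Phi(x)[(u_1,b_1),(u,b)]=u'(v)\omega_{b_1}+u_1'(v)\omega_b+\mu''(v)\omega_{b_1}\omega_b+\mu'(v)D^2v_h[b_1,b].\tag{4}$$
For $p=2$, take a one-sided version of $\mu''$. Formula (4) can still be integrated along lines in $x$. Indeed, along a line $v_h(t)$ is analytic, so it is constant or meets the knots only at isolated points.

For $j\le2$, the derivative $D^j\Phi(x)(t)$ is bounded by $C(1+|x|)$, by (3). It is jointly continuous in $(x,t)$ wherever $v_h(t)$ is not a knot. Dominated convergence gives
$$QD^j\Phi(x)\to D^j\Phi(x_*)\ \text{ in }L^2,\quad j\le2,\qquad\text{as }x\to x_*,\ M\to\infty,\ T\ge M.\tag{5}$$

**Lemma 3.** *Let $x=(\mu,h)\in\mathcal K$.*

*(i) If $(u,b)\ne0$ and $J_x(u,b)=0$, then $h=0$ and $\mu,u,\omega_b$ are polynomials, with $2\le\deg\omega_b\le p$. In particular, $\dim\ker J_x\le p-1$.*

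*(ii) The map $\Xi\mapsto J_x\Xi J_x^*$ is injective on symmetric matrices with the zero pattern of Assumption A.*

*Proof.* (i) Clearly $b\ne0$. By Lemma 1(ii), on each knot interval of $\mathcal H$ either $b$ or $h$ is constant. Where $b$ is nonconstant, $v$ is therefore affine and $\omega_b$ has degree $\deg b+1$. The equation $\mu'(v)\omega_b=-u(v)$ then gives $\deg b\le p-1<q$.

So $b^{(q)}$ vanishes on every knot interval, and $b$ is a single nonconstant polynomial. It follows that $h=0$ and $2\le\deg\omega_b\le p$. The equation $\mu'\omega_b=-u$ shows that every piece of $\mu$ has degree at most $p-1$. Thus $\mu$ is a polynomial, and so is $u$. Finally, $b$ determines $u$ and lies in a space of dimension $p-1$.

(ii) Write $J_x=(J_U,J_W)$. Both blocks are injective, since $\mu$ is nowhere flat. Suppose that $J_U\Xi_UJ_U^*=-J_W\Xi_WJ_W^*$. If the $l$th diagonal entry of $\Xi_U$ is nonzero, then $B_l\circ v$ lies in the range of $J_W$, where $B_l$ is the $l$th B-spline. By (i), $B_l$ is a polynomial on $[0,1]$, which is false when $K\ge1$. Thus $\Xi_U=0$, and then $\Xi_W=0$. □

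For $\vartheta,\tilde\vartheta\in\Theta$, let $\Delta$ denote the value of a quantity at $\vartheta$ minus its value at $\tilde\vartheta$. Put $\delta=|\Delta x|$. Let $\tilde\Pi$ be the orthogonal projection onto $(\operatorname{ran}A_{\tilde x})^\perp$.

**Lemma 4.** *There is $k_0$ such that, for $T\ge M\ge k_0$, $\tau\le1/k_0$ and $\vartheta,\tilde\vartheta\in\Theta$,*
$$\delta\le k_0\big(\|\Delta m\|+\|\tilde\Pi\Delta V\|+\tau\|\Delta V\|\big).\tag{6}$$
*If no pair in $\mathcal K$ has both $\mu$ polynomial and $h$ affine, then also*
$$\delta\le k_0\big(\|\Delta m\|+\tau^2\|\Delta V\|\big).\tag{7}$$

*Proof.* If (6) fails for every $k_0$, there is a sequence with $M\to\infty$, $\tau\to0$ and $\delta>0$, along which the bracket in (6) is $o(\delta)$. We suppress its index. Passing to a subsequence, assume that $(x,S)\to(x_*,S_*)$ and $\tilde x\to\tilde x_*$.

*Step 1: linearization.* Write
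$$Q\Phi(X)=Q\Phi(x)+\tau(A_xSZ+\rho),\qquad \rho=\int_0^1(A_{x+\lambda\tau SZ}-A_x)SZ\,d\lambda .$$
The bound on $D^2\Phi$ gives
$$\|\rho\|\le C\tau(1+|Z|)^3.\tag{8}$$
The derivative of $\rho$ in a direction $\dot S$ is $(A_{x+\tau SZ}-A_x)\dot SZ$, which is bounded by $C\tau(1+|Z|)^3|\dot S|$. Its derivative in a unit direction $\dot x$ is
$$\int_0^1Q\{D^2\Phi(x+\lambda\tau SZ)-D^2\Phi(x)\}[\dot x,SZ]\,d\lambda .$$
This is bounded by $C(1+|Z|)^2$. For each fixed $Z$ it tends to zero, uniformly for $x$ in the convex hull of $\mathcal K$ and admissible $S$, by (5) and compactness. Dominated convergence yields
$$(\mathbb E\|\Delta\rho\|^2)^{1/2}\le o(\delta)+C\tau|\Delta S|.$$
Taking means and covariances, and using (8), we obtain
$$\tau^{-1}\|\Delta m-Q\Delta\Phi\|+\|\Delta V-\Delta\Gamma\|\le o(\delta)+C\tau|\Delta S|.\tag{9}$$

*Step 2: eliminating $S$.* We have $\Delta\Gamma=A_x\Delta(S^2)A_x^*+O(\delta)$ and $A_x\to J_{x_*}$. The matrix square root is Lipschitz on the admissible matrices. Lemma 3(ii) therefore gives $|\Delta S|\le C(\|\Delta\Gamma\|+\delta)$ eventually. Inserting (9) and absorbing the term $C\tau|\Delta S|$, we get
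$$|\Delta S|\le C(\|\Delta V\|+\delta).\tag{10}$$
Thus the right side of (9) is $o(\delta)$. Since $\tilde\Pi\Gamma_{\tilde\vartheta}=0$, it follows that
$$Q\Delta\Phi=o(\delta),\qquad \tilde\Pi\Gamma_\vartheta=o(\delta).\tag{11}$$

We shall find a fixed finite-dimensional space $\mathcal G\subset L^2$, with $\dim\mathcal G>d$, on which $\tilde\Pi\to0$. This is a contradiction. Indeed, $A_{\tilde x}$ has rank at most $d$, so $\mathcal G$ always contains a unit vector fixed by $\tilde\Pi$. Note that $\tilde\Pi\to0$ on $\operatorname{ran}J_{\tilde x_*}$, by (5).

*Step 3: distinct limits.* Suppose that $x_*\ne\tilde x_*$. Then (11) gives $\Phi(x_*)=\Phi(\tilde x_*)$. By Theorem 1, both means are polynomials, and the mean warps are $a\ell$ and $\tilde a\ell$ with $a,\tilde a$ nonzero and distinct. The proof of that theorem shows that $a$ and $\tilde a$ have the same sign. By Lemma 3(i), the ranges of $J_{x_*}$ and $J_{\tilde x_*}$ both have dimension $d$.

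These ranges differ. To see this, assume by symmetry that $|a|>|\tilde a|$. The first range contains $v_{a\ell}^p$, in which $e^{pat}$ occurs. Near $t=0$, every element of the second has the form $\sum_{j=0}^pP_j(t)e^{j\tilde at}$ with polynomials $P_j$.

By (11), $\tilde\Pi\to0$ on $\operatorname{ran}(J_{x_*}S_*^2J_{x_*}^*)=\operatorname{ran}J_{x_*}$. We can therefore take $\mathcal G$ to be the sum of the two ranges.

*Step 4: equal limits.* Suppose that $x_*=\tilde x_*$, and write $J=J_{x_*}$. Along a subsequence, $\Delta x/\delta$ tends to a unit vector $(u_1,b_1)$. Integrating (5) along the segment from $\tilde x$ to $x$ gives
$$Q\Delta\Phi/\delta\to J(u_1,b_1),\qquad \Delta A/\delta\to\dot J:=D^2\Phi(x_*)[(u_1,b_1),\,\cdot\,].$$
By (11), $(u_1,b_1)\in\ker J$. Lemma 3(i) shows that the limiting mean warp is zero, and that the limiting mean, $u_1$ and $\omega_{b_1}$ are polynomials.

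Since $\tilde\Pi\Gamma_\vartheta=\tilde\Pi(\Delta A)S^2A_x^*$, relation (11) also gives $\tilde\Pi\dot JS_*^2J^*\to0$. Hence $\tilde\Pi\to0$ on
$$\mathcal G=\operatorname{ran}J+\dot J\mathcal N,\qquad \mathcal N=S_*^2(\ker J)^\perp.$$
Because $S_*^2$ is positive definite, $\mathcal N$ is a complement of $\ker J$.

To bound $\dim\mathcal G$, consider the jumps of the $(p-1)$th derivative at $\kappa_1,\dots,\kappa_K$. Functions in $\operatorname{ran}J$ have no such jumps. In (4), only the first term can have them. The jumps of $\dot J(u,b)$ are thus
$$\{u^{(p)}(\kappa_j+)-u^{(p)}(\kappa_j-)\}\,\omega_{b_1}(\kappa_j),\qquad j=1,\dots,K.$$
The nonzero polynomial $\omega_{b_1}$ vanishes at $0$ and $1$, so it vanishes at no more than $p-2$ interior knots. The jumps of $u^{(p)}$ can be chosen freely. This linear map of $(u,b)$ therefore has rank at least $K-p+2\ge p$. It vanishes on $\ker J$, where $u$ is a polynomial, so it has the same rank on $\mathcal N$. Consequently,
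$$\dim\mathcal G\ge\{d-(p-1)\}+p=d+1.$$
This proves (6).

If (7) fails along such a sequence, (9) and (10) still give $Q\Delta\Phi=o(\delta)$. The beginnings of Steps 3 and 4 then produce a pair in $\mathcal K$ with polynomial mean and affine mean warp. This proves (7). □

Put $\tau_0=1/k_0$.

**Lemma 5.** *There is $k_1$ such that $\delta\le k_1\max_{j\le k_1}|\Delta\psi_j|$ for $T\ge M\ge k_1$, $\tau\in[\tau_0,1]$ and $\vartheta,\tilde\vartheta\in\Theta$.*

*Proof.* Otherwise there is a sequence with $M\to\infty$, $\delta>0$ and $\Delta\psi_j=o(\delta)$ for each $j$. Let $\delta'\ge\delta$ be the Euclidean distance between the two pairs $(x,\tau^2S^2)$.

The difference of the two Gaussian densities of $X$, divided by $\delta'$, converges in $L^1$ along a subsequence to a continuous function $g\ne0$. Indeed, the limit is either a multiple of a difference of distinct nondegenerate Gaussian densities, or a derivative of such a density in a nonzero parameter direction.

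By (5), $\int e^{\mathrm i\langle\lambda,\Phi(x)\rangle}g(x)\,dx=0$ for every $\lambda=\lambda_j$, and hence for all $\lambda\in L^2$. The positive and negative parts of $g(x)\,dx$ therefore have the same image under $\Phi$.

By Theorem 1, $\Phi$ is injective on the open set where $\mu$ is nowhere flat and $h$ is not affine. The complement of this set is Lebesgue null. The two image measures are thus carried by disjoint $\sigma$-compact sets, and so both are zero. This contradicts $g\ne0$. □

Take $M=\max(k_0,k_1)$. For $\tau>\tau_0$, each $\hat\psi_j$ with $j\le M$ is unbiased with variance at most $C/n$. Lemma 5 gives $\mathbb E|\hat x-x|^2\le C/n$, which proves both assertions in this range.

Now let $\tau\le\tau_0$ and let $\vartheta$ be the true parameter. The vector
$$\xi=\tau^{-1}(QY_i-m_\vartheta)=A_xSZ_i+(\rho-\mathbb E\rho)+\tau^{-1}Q\varepsilon_i$$
has covariance $V_\vartheta+\tau^{-2}N$. We have $\|\Omega_\vartheta^{-1/2}A_xS\|\le1$ and $\|\Omega_\vartheta^{-1/2}\|\le1/\eta$. Together with (8), this gives
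$$\mathbb E\|\Omega_\vartheta^{-1/2}\xi\|^4\le C,\qquad\mathbb E\|\xi\|^4\le C(1+\eta)^4.$$
The two terms of $\Lambda=\Lambda(\vartheta)$ are the errors of the sample mean of $\xi$ and of the sample cross-covariance of $\Omega_\vartheta^{-1/2}\xi$ and $\xi$. Hence
$$\mathbb E\Lambda^2\le C(1+\eta)^2/n.\tag{12}$$

Take $\tilde\vartheta=\hat\vartheta$, so that $\Lambda(\tilde\vartheta)\le\Lambda$. Since $\tilde\Pi A_{\tilde x}=0$, we have $\|\tilde\Pi\Omega_{\tilde\vartheta}^{1/2}\|\le\eta$ and $\|\tilde\Pi\Omega_\vartheta^{1/2}\|\le\eta+C\delta$. The triangle inequality yields
$$\|\Delta m\|\le2\tau\Lambda,\qquad\|\Delta V\|\le C(1+\eta)\Lambda,\qquad\|\tilde\Pi\Delta V\|\le C(\eta+\delta)\Lambda.$$
By (6), $\delta\le C(\eta+\delta)\Lambda$.

If $\eta\ge1$, boundedness of $\mathcal K$ gives $\delta\le C\eta\Lambda$. If $\eta<1$, the same conclusion holds on the event $C\Lambda\le1/2$, whose complement has probability $O(1/n)$ by (12). Since $\eta(1+\eta)\le C(\tau+\beta)$, Markov's inequality proves the first assertion.

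For the second, (7) gives $\delta\le C\tau\Lambda$, because $\tau(1+\eta)=\tau+\tau^2+s\le3$. By (12), $\mathbb E(\tau\Lambda)^2\le C(\tau+s)^2/n$. □

### B.3 Proof of Theorem 4

We use a standard quasi-interpolation result (Schumaker, 2007, Chapter 6). For equispaced knots there is a linear map $I_K$ into $\mathcal S$ such that
$$\|(I_Kg-g)^{(i)}\|_\infty\le C_pK^{i-j}\|g\|_{C^j},\qquad i\in\{0,1\},\ j\in\{p,p+1\}.$$

Take $f=\mu_0$, $h=0$, $\tilde f=\mu_0\circ v_{a\ell}^{-1}$ and $\tilde h=a\ell$. Then $f\circ v_h=\tilde f\circ v_{\tilde h}$. In every $C^k$ norm,
$$v_{a\ell}^{-1}(y)=y+a\,y(1-y)/2+O(a^2).$$
For small $a$ it follows that $\|\tilde f\|_{C^{p+1}}\le C$, $\|\tilde f-f\|_{C^p}\le Ca$ and $\|\tilde f-f\|\ge c_1a$. Here $c_1>0$ because $\mu_0$ is nonconstant.

Put $\mu=I_Kf=f+e$ and $\tilde\mu=I_K\tilde f=\tilde f+\tilde e$. Then
$$\|e\|_\infty+\|\tilde e\|_\infty\le CK^{-p-1},\qquad\|e'\|_\infty\le CK^{-p},\qquad\|\tilde e-e\|_\infty\le CaK^{-p}.$$
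In particular, $\|\tilde\mu-\mu\|\ge c_1a/2$ for large $K$. By (3), Lemma 2 applies, after enlarging $L$, with $\zeta=CK^{-p}\min(a,1/K)$. Thus
$$H\le C\{a/\beta+s^{-1}K^{-p}\min(a,1/K)\}.$$
For small $c$, either choice of $a$ in the theorem gives $nH^2\le1/4$. □

### B.4 Proof of Theorem 5

Let $\gamma(t)=t(1-t)$, $f_1=\mu_1$ and $f_2=\mathrm{id}$. For $j=1,2$, define
$$h_j(\tau,z)=j\ell-\tau^2(\gamma')^2/2+\tau z(j\gamma+\gamma'),\qquad F_j(\tau,z)=f_j\circ v_{h_j(\tau,z)}.$$
With $z=Z\sim\mathcal N(0,1)$, these are two models of the required form. By (3), the $k$th derivative of $F_j$ in $\tau$ is bounded by $C_k(1+|z|)^k$ for $|\tau|\le1$.

For $|\tau z|<1$, the function $g=\mathrm{id}+\tau z\gamma$ is an increasing diffeomorphism of $[0,1]$. Put $h_j^\circ=jg+\log g'$. Then $v_{h_j^\circ}=v_{j\ell}\circ g$, so (2) gives
$$f_1\circ v_{h_1^\circ}=f_2\circ v_{h_2^\circ}.$$
For fixed $z$, and up to additive constants,
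$$h_j-h_j^\circ=\tau^2(z^2-1)(\gamma')^2/2+O(\tau^3).$$
Consequently $\Delta=F_1-F_2$ equals $\tau^2(z^2-1)\chi+O(\tau^3)$, for a function $\chi$ that does not depend on $z$. Taylor's formula gives $\|\Delta\|_\infty\le C\tau^2(1+|z|)^2$. Lemma 6(i) then yields $H^2\le C\tau^4/s^2$.

Put $G=F_2-\mathbb EF_2$ and $\tilde G=G+\Delta$. Both are bounded by $C\tau(1+|Z|)$. Their moments are even functions of $\tau$, by the symmetry $(\tau,Z)\mapsto(-\tau,-Z)$. They have uniformly bounded fourth derivatives in $\tau$, pointwise in the time arguments.

The difference of the first moments is $\mathbb E\Delta$. Its $\tau^2$ coefficient vanishes because $\mathbb E(Z^2-1)=0$, so it is $O(\tau^4)$. The difference of the second moments is
$$\mathbb E(G\otimes\Delta+\Delta\otimes G+\Delta\otimes\Delta).$$
This is $O(\tau^3)$ and even, hence also $O(\tau^4)$.

For $s\ge C\tau$, apply Lemma 6(ii) with $j=2$, $R=1+|Z|$, $w=C\tau$ and $\epsilon=C\tau^2$. It gives $H^2\le C\tau^8/s^6$. Together the two bounds give $H^2\le C/(s^2/\tau^4+s^6/\tau^8)$. □

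## C Additional tools

The following is a version of the moment comparisons in Bandeira et al. (2020) and Wu and Yang (2020). We include a proof because our mixing laws are unbounded.

**Lemma 6.** *Let $G,\tilde G$ be Euclidean random vectors on one probability space. Let $H$ be the Hellinger distance between their laws after adding independent $\mathcal N(0,s^2I)$ noise.*

*(i) $H^2\le\mathbb E|\tilde G-G|^2/(2s^2)$.*

*(ii) Suppose that $\mathbb EG=0$, $|G|,|\tilde G|\le wR$ and $|\tilde G-G|\le\epsilon R^2$, where $R\ge1$ and $\mathbb ER^k\le(L\sqrt k)^k$ for all $k\ge1$. Put $D_k=\mathbb E(\tilde G^{\otimes k}-G^{\otimes k})$. There is $C$, depending only on $L$, such that for $s\ge Cw$ and $j\in\{1,2\}$,*
$$H^2\le C\Big\{\sum_{k\le j}\frac{|D_k|^2}{s^{2k}}+\frac{\epsilon^2w^{2j}}{s^{2j+2}}\Big\}.$$

*Proof.* Part (i) follows because $H^2$ is bounded by the Kullback–Leibler divergence, which is jointly convex.

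For (ii), let $\varphi$ be the noise density and let $f,\tilde f$ be the two mixture densities. Jensen's inequality and $\mathbb EG=0$ give
$$f\ge\varphi\exp\{-\mathbb E|G|^2/(2s^2)\}\ge c\varphi.$$
Use the identity $\int\varphi(y-g)\varphi(y-g')/\varphi(y)\,dy=e^{\langle g,g'\rangle/s^2}$ and expand the exponential. This gives
$$H^2\le C\int\frac{(\tilde f-f)^2}{\varphi}=C\sum_{k\ge1}\frac{|D_k|^2}{k!\,s^{2k}}.$$
The expansion converges absolutely for $s\ge Cw$, since $k^k\le e^kk!$.

Telescoping the tensor powers gives $|D_k|\le k\epsilon w^{k-1}\mathbb ER^{k+1}$. Hence $|D_k|^2/k!\le C^k\epsilon^2w^{2k-2}$. Summing the geometric series over $k>j$ completes the proof. □

## References

Balanov, A., Bendory, T., and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. *arXiv*, 2610.24770.

Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2(1):25–75.

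Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. *J. Amer. Statist. Assoc.*, 76(374):296–311.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.*, 38(4):2422–2464.

Bigot, J. and Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *Ann. Statist.*, 41(2):923–956.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli*, 27(2):1103–1130.

Claeskens, G., Devijver, E., and Gijbels, I. (2021). Nonlinear mixed effects modeling and warping for functional data using B-splines. *Electron. J. Statist.*, 15(2):5245–5282.

Gervini, D. and Carter, P. A. (2014). Warped functional analysis of variance. *Biometrics*, 70(3):526–535.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46(6A):2844–2870.

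Pakovich, F. (2010). On the equation P(f) = Q(g), where P, Q are polynomials and f, g are entire functions. *Amer. J. Math.*, 132(6):1591–1607.

Ramsay, J. and Silverman, B. (2005). *Functional Data Analysis*. Springer, second edition.

Rosenlicht, M. (1972). Integration in finite terms. *Amer. Math. Monthly*, 79(9):963–972.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*. Cambridge University Press, third edition.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48(4):1981–2007.

Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. *arXiv*, 2610.32546.
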